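# Small-Block Semidefinite Programming via Two-Sided Gershgorin Disc Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gershgorin disc perfect alignment (GDPA) replaces the positive semidefinite (PSD) cone by cheap constraints, but only for Laplacians of balanced signed graphs. We determine what is possible for an arbitrary semidefinite program (SDP). The deciding quantity is the *defect* $\nu=K-\operatorname{rank}M-\operatorname{rank}Y$ of a primal-dual solution $(M,Y)$ of size $K$. We apply Gershgorin's theorem to one diagonal block of $M$ and to a disjoint block of $Y$. This gives an explicit cone, described by at most $K^4$ PSD blocks of size $\nu+2$, that replaces the PSD cone without loss in every problem whose solution is near $(M,Y)$. For nonzero $M$ and $Y$, no smaller block size suffices. In particular, every strictly complementary SDP is locally an exact second-order cone program of polynomial size, whatever the ranks of its solutions. Gluing these cones shows that a generic SDP-representable set in $\mathbb R^m$ has an exact description with blocks of size at most $\sqrt{2m}+3/2$, regardless of $K$ and of the number of auxiliary variables. This is optimal up to an additive constant. Genericity cannot be dropped: linear matrix inequalities in 92 variables can require arbitrarily large blocks.

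**Index Terms**—Semidefinite programming, Gershgorin circle theorem, second-order cone programming, metric learning, extended formulations

## 1 Introduction

The requirement that a real symmetric $K\times K$ matrix $M$ be PSD, written $M\succeq0$, is the expensive part of Mahalanobis metric learning and of semidefinite programming in general. A basic question is when it can be exchanged for linear constraints, or for PSD constraints on small matrices, without changing the answer.

Yang, Cheung and Hu [1] found a setting where linear constraints are tight. Let $M$ be a generalized Laplacian of a connected balanced signed graph, with first eigenvector $v$. Their GDPA theorem says that scaling by $s_i=1/v_i$ moves the left-end of every Gershgorin disc to $\lambda_{\min}(M)$. They used it to learn metrics through a sequence of linear programs, and suggested that the idea could also serve general SDPs.

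Known lower bounds appear to stand in the way. The $3\times3$ PSD cone has no description by second-order cones [2], and the $K\times K$ cone has none by PSD blocks of size below $K$ [3]. Even polyhedral approximations of constant accuracy need superpolynomial size [4], [5].

In this paper, we show that the obstruction to small blocks is the failure of strict complementarity. Our starting point is that GDPA involves two matrices. When $\lambda_{\min}(M)=0$, the multiplier of the PSD constraint is a multiple of $Y=vv^\top$. By the Perron–Frobenius theorem, the ranks of $M$ and $Y$ add up to $K$. We keep this property and discard the graph. Writing $\nu=K-\operatorname{rank}M-\operatorname{rank}Y$, we prove the following.

1. **The exact local block size.** Near a complementary pair of nonzero matrices, the PSD cone can be replaced by blocks of size $\nu+2$, and by no smaller ones (Theorems 1 and 2).
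2. **Exactness from a rough estimate.** If $\nu=0$, as holds for generic SDPs [6], a rough estimate of the solution determines one second-order cone program (SOCP) of polynomial size that solves the problem exactly (Theorem 3).
3. **Global descriptions.** A generic SDP-representable set in $\mathbb R^m$ needs blocks of size only $\sqrt{2m}+3/2$. For a generic linear matrix inequality (LMI) with bounded solution set, the optimal size is $\mu$ or $\mu+1$, where $\mu$ is the largest multiplicity of the zero eigenvalue (Theorems 4–6).
4. **No bound without genericity.** For every $k$, some LMI in 92 variables has no description with blocks of size $k$ (Theorem 7).

Section 2 surveys earlier work, and Section 3 develops two-sided alignment. Sections 4 and 5 apply it locally and globally. Section 6 gives the non-generic example, and Section 7 concludes.

## 2 Related Work

Earlier work either approximates the PSD cone or studies exact descriptions of it and of its sections.

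### 2.1 Gershgorin-based Approximations

Ahmadi and Majumdar [7] replaced the PSD cone by diagonally dominant or scaled diagonally dominant matrices. Ahmadi and Hall [8] improved these inner approximations by repeated changes of basis. Roig-Solvas and Sznaier [9] gave a variant that converges to the optimum in the limit. GDPA [1] adapts a diagonal basis, and was applied to an SDP for classification in [10].

Kim *et al.* [11] derived outer second-order cone relaxations of a PSD constraint. Ding *et al.* [12] used an approximate dual solution to compress an SDP with a low-rank solution, at the price of a controlled error. Song and Parrilo [13] proved size lower bounds for global approximations by small blocks.

Our cone is in general neither inside nor outside the PSD cone. It gives the exact optimum on an open set of problems, and it needs no assumption of balance or low rank.

### 2.2 Exact Descriptions with Small Blocks

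The lower bounds of Fawzi [2] and Averkov [3] were extended by Saunderson [14]. Upper bounds independent of the matrix size are due to Scheiderer:

- size 2 for closed convex semialgebraic sets in the plane [15];
- size $1+\lfloor m/2\rfloor$ for closed convex hulls of curves in $\mathbb R^m$ [16];
- size 2 for hyperbolicity cones with smooth boundary [17], strengthening a theorem of Netzer and Sanyal [18].

The last result corresponds to the case $\mu=1$ of our Theorem 6. Our bounds cover singular boundaries and projections in every dimension.

We borrow several tools. Gluing local descriptions goes back to Helton and Nie [19]. Our lower bounds use the factorization theorem of Gouveia *et al.* [20], in the sum-of-squares form of [15]. Magnifying a sum of squares near a generic point is an idea of Scheiderer [21].

## 3 Two-Sided Disc Alignment

After fixing definitions, we construct the cone and prove that its block size is optimal.

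### 3.1 Lifts and Complementary Pairs

Symmetric matrices carry the inner product $\langle M,Y\rangle=\operatorname{tr}(MY)$. The dual of a set $\mathcal C$ is $\mathcal C^*=\{y:\langle x,y\rangle\ge0\ \ \forall x\in\mathcal C\}$.

**Definition 1.** A set $\mathcal F$ has a *$k$-lift* if
$$\mathcal F=\{x:\ \exists\,W_1,\dots,W_N\succeq0,\ \ (x,W_1,\dots,W_N)\in\mathcal L\},$$
where $\mathcal L$ is an affine subspace and each block $W_j$ has size at most $k$.

The least such $k$ is the semidefinite extension degree of [3]. Sets with 1-lifts are polyhedra, and sets with 2-lifts are those representable by second-order cones. Having a $k$-lift is preserved by finite intersections, Minkowski sums, and affine images and preimages.

**Definition 2.** A pair $(M,Y)$ is *complementary* if $M,Y\succeq0$ and $\langle M,Y\rangle=0$, so that $MY=0$. Its *defect* is $\nu=K-\operatorname{rank}M-\operatorname{rank}Y$. It is *strictly complementary* if $\nu=0$. A cone $\mathcal C$ is *aligned* with the pair if $M\in\mathcal C$ and $Y\in\mathcal C^*$.

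In these terms, GDPA gives a polyhedral cone aligned with the pair $(M,vv^\top)$. Alignment with the current iterate alone does not force progress. For example, minimize $M_{11}+4M_{22}$ over $2\times2$ PSD matrices with $M_{12}=-1$. At $M_{11}=M_{22}=1$, the GDPA constraints read $M_{11},M_{22}\ge1$, so the iteration stays at value 5. The optimum is 4, attained at $(2,1/2)$. We therefore seek cones aligned with a whole neighborhood of pairs.

We use standard facts on semialgebraic functions [22]. They can be selected from semialgebraic families of nonempty sets, and limits in one variable preserve them. They are analytic outside a closed nowhere dense set. In one variable, they have convergent Puiseux expansions at $0^+$. *Generic* means outside a semialgebraic set of measure zero.

### 3.2 Alignment Analysis for General Matrices

A symmetric matrix $P$ is *diagonally dominant* (DD) if all its disc left-ends $P_{ii}-\sum_{j\ne i}|P_{ij}|$ are nonnegative. It is *strictly* DD if they are positive. Let
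$$\mathcal D_r=\{e_i\}\cup\{e_i\pm e_j:i<j\}\subset\mathbb R^r ,$$
a set of $r^2$ vectors. Every DD matrix can be written [23] as
$$P=\sum_{a\in\mathcal D_r}p_a\,aa^\top,\qquad p_a\ge0. \tag{1}$$
To see this, give $e_i+\operatorname{sign}(P_{ij})e_j$ the weight $|P_{ij}|$, and give $e_i$ the $i$-th left-end as its weight. Since $\sum_a aa^\top=(2r-1)I$, all weights can be taken positive when $P$ is strictly DD. For $r=0$, we let $\mathcal D_0$ consist of the empty column vector.

Split the indices as $K=r+\nu+s$. For column vectors $a\in\mathcal D_r$ and $b\in\mathcal D_s$, define the rectangular block-diagonal matrices
$$E_a=\operatorname{diag}(a,I_\nu,I_s),\qquad F_b=\operatorname{diag}(1,I_\nu,b).$$
They have sizes $K\times(1+\nu+s)$ and $(1+\nu+s)\times(\nu+2)$. Our cone is
$$\mathcal C_{r,s}=\Big\{\sum_{a\in\mathcal D_r}E_aW_aE_a^\top\ :\ W_a=W_a^\top,\ \ F_b^\top W_aF_b\succeq0\ \ \forall a,b\Big\}. \tag{2}$$
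This is a $(\nu+2)$-lift with $|\mathcal D_r||\mathcal D_s|\le K^4$ blocks.

**Theorem 1.** *The cone $\mathcal C_{r,s}$ has the following properties.*

*(a) It contains every $M\succeq0$ whose leading $r\times r$ block is DD.*

*(b) Its dual contains every $Y\succeq0$ whose trailing $s\times s$ block is DD.*

*(c) If $Y$ is as in (b) and its trailing block is strictly DD, then every $M\in\mathcal C_{r,s}$ with $\langle M,Y\rangle=0$ is PSD.*

As an illustration, take
$$M=\begin{bmatrix}2&1&3\\1&2&3\\3&3&6\end{bmatrix},$$
whose graph is an unbalanced triangle. Here $\lambda_{\min}=0$ and $v=(1,1,-1)^\top$. Scaling by $1/v_i$ leaves the disc left-ends at $-2,-2,0$, so GDPA fails. However, the leading $2\times2$ block is strictly DD. Hence $\mathcal C_{2,1}$, which uses four $2\times2$ blocks, contains all PSD matrices near $M$.

The proof of Theorem 1 rests on extending (1) to the whole matrix.

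**Lemma 1.** *Let $M\succeq0$ have leading block $P$ of the form (1). Then there is a matrix $B$ such that $M=\sum_aE_aW_aE_a^\top$, with $W_a\succeq p_aw_aw_a^\top$ and $w_a=(1;B^\top a)$.*

*Proof.* Since $M\succeq0$, its upper right block equals $PB$ for some $B$, and
$$M=\begin{bmatrix}I\\B^\top\end{bmatrix}P\begin{bmatrix}I&B\end{bmatrix}+\begin{bmatrix}0&0\\0&S\end{bmatrix}$$
with Schur complement $S\succeq0$. Insert (1) and use $(a;B^\top a)=E_aw_a$. Set $W_a=p_aw_aw_a^\top$, and add $\operatorname{diag}(0,S)$ to one of the $W_a$. ∎

*Proof of Theorem 1.* Part (a) follows from Lemma 1.

For (b), define
$$G_b=\operatorname{diag}(I_r,I_\nu,b),\qquad H_a=\operatorname{diag}(a,I_\nu,1).$$
Write the trailing block of $Y$ as $\sum_bq_bbb^\top$. Lemma 1, with the indices reversed, gives a matrix $B$ and a decomposition
$$Y=\sum_bG_bV_bG_b^\top,\qquad V_b\succeq q_bv_bv_b^\top,\qquad v_b=(Bb;1).$$
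Because $a$ and $b$ act on disjoint coordinates,
$$E_a^\top G_b=\operatorname{diag}(a^\top,I_\nu,b)=F_bH_a^\top .$$
Thus, for any $M=\sum_aE_aW_aE_a^\top$,
$$\langle M,Y\rangle=\sum_{a,b}\big\langle F_b^\top W_aF_b,\ H_a^\top V_bH_a\big\rangle . \tag{3}$$
If $M\in\mathcal C_{r,s}$, each term pairs two PSD matrices. This proves (b).

For (c), take all $q_b>0$. Every term of (3) vanishes, so
$$(F_b^\top W_aF_b)\,H_a^\top v_b=0\qquad\forall a,b. \tag{4}$$
Let $T_a=E_a^\top(B;I_s)$. Its last $s$ rows form $I_s$, and $F_bH_a^\top v_b=T_ab$.

Taking $b=e_i$ in (4) shows that the first $\nu+1$ rows of $W_aT_a$ vanish. Also, (4) gives $b^\top T_a^\top W_aT_ab=0$ for all $b\in\mathcal D_s$, and hence $T_a^\top W_aT_a=0$.

The vectors $e_1,\dots,e_{\nu+1}$ and the columns of $T_a$ form a basis. In this basis, the quadratic form $W_a$ is zero outside its leading block of size $\nu+1$. That block is a principal submatrix of $F_b^\top W_aF_b\succeq0$. Thus each $W_a$ is PSD, and so is $M$. ∎

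### 3.3 Optimality of the Block Size

For invertible $T$, the change of basis
$$(M,Y)\mapsto(T^\top MT,\ T^{-1}YT^{-\top}) \tag{5}$$
preserves ranks, inner products and the PSD property. Combining it with Theorem 1 determines the local block size exactly.

**Theorem 2.** *Let $(M_0,Y_0)$ be a complementary pair of nonzero matrices with defect $\nu$.*

*(a) Some convex cone with a $(\nu+2)$-lift contains all PSD matrices near $M_0$, while its dual contains all PSD matrices near $Y_0$.*

*(b) A cone aligned with all complementary pairs near $(M_0,Y_0)$ has no $(\nu+1)$-lift.*

The theorems of Fawzi [2] and Averkov [3] on the PSD cone follow from (b) by taking $M_0$ and $Y_0$ of rank one. We need the following known lemma [15], [20], whose proof is recalled in the Appendix.

**Lemma 2.** *Let $\mathcal F\ne\emptyset$ have a $k$-lift. Then $\mathcal F^*$ has a $k$-lift. Moreover, for semialgebraic families $x(u)\in\mathcal F$ and $y(w)\in\mathcal F^*$, there are finitely many semialgebraic maps $\phi_j,\psi_j$ into $\mathbb R^k$ such that*
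$$\langle x(u),y(w)\rangle=\sum_j\big(\phi_j(u)^\top\psi_j(w)\big)^2 .$$

*Proof of Theorem 2.* The matrices $M_0$ and $Y_0$ have orthogonal ranges. By (5), we may therefore assume $M_0=\operatorname{diag}(I_r,0,0)$ and $Y_0=\operatorname{diag}(0,0,I_s)$, with $r,s\ge1$. Matrices near the identity are DD, so Theorem 1 gives (a).

For (b), let $\mathcal C$ be such a cone, with a $k$-lift. For small $u,w\in\mathbb R^{\nu+1}$, put $x=(1;u)$ and $y=(w;1)$, and define
$$M(u)=\operatorname{diag}(I_{r-1},xx^\top,0),\qquad Y(w)=\operatorname{diag}(0,yy^\top,I_{s-1}).$$
Then $\langle M(u),Y(w)\rangle=h(u,w)^2$, where $h=x^\top y$.

The equation $h=0$ can be solved for $w_1$, and also for $u_{\nu+1}$. So each $M(u)$ and each $Y(w)$ belongs to a complementary pair near $(M_0,Y_0)$. It follows that $M(u)\in\mathcal C$ and $Y(w)\in\mathcal C^*$. By Lemma 2,
$$h^2=\sum_jg_j^2,\qquad g_j=\phi_j(u)^\top\psi_j(w).$$

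The projections of the smooth hypersurface $\{h=0\}$ to $u$ and to $w$ are open maps. Hence the hypersurface has a point near which all $\phi_j$ and $\psi_j$ are analytic. Each $g_j$ vanishes on the hypersurface, so near this point $g_j=c_jh$ with $c_j$ analytic and $\sum_jc_j^2=1$. Choose $j$ with $c_j\ne0$ at the point.

For a function $g(u,w)$, consider the $(\nu+2)\times(\nu+2)$ matrix
$$\Gamma(g)=\begin{bmatrix}g&(\nabla_wg)^\top\\ \nabla_ug&\nabla_u\nabla_w^\top g\end{bmatrix},$$
whose determinant is known in harmonic analysis as rotational curvature. If $g$ is a function of $u$ times a function of $w$, then $\Gamma(g)$ has rank at most one. Thus $\operatorname{rank}\Gamma(g_j)\le k$.

On the other hand, $\Gamma(h)=[\,x\ \ \partial x/\partial u\,]^\top[\,y\ \ \partial y/\partial w\,]$ is invertible. At our point $h=0$, so $\Gamma(c_jh)$ arises from $c_j\Gamma(h)$ by adding multiples of the first row and column to the others. Hence $\Gamma(g_j)$ is invertible, and $k\ge\nu+2$. ∎

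## 4 Replacing the PSD Cone Near a Solution

We now turn alignment into a statement about optimization, with an explicit radius of validity.

### 4.1 Problem Formulation

Consider
$$\min_{M\in\mathcal P}\ Q(M)\qquad\text{s.t.}\quad M\succeq0, \tag{6}$$
where $Q$ is convex and $\mathcal P$ is a convex set. This covers SDPs, and metric learning under a trace bound with no restriction on the feature graph.

A *primal-dual solution* is a complementary pair $(M^*,Y^*)$ such that $M^*$ minimizes $Q(M)-\langle Y^*,M\rangle$ over $\mathcal P$. One exists when the minimum is attained and Slater's condition holds.

### 4.2 Replacing the PSD Cone with Small Blocks

Suppose we are given a symmetric estimate $Z$ of $M^*-Y^*$ and an error bound $\eta>0$. We build a cone in three steps.

1. Write $Z=U\operatorname{diag}(\lambda_1,\dots,\lambda_K)U^\top$ with $U$ orthogonal and $\lambda_1\ge\dots\ge\lambda_K$.
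2. Let $r$ count the eigenvalues $\lambda_i\ge\sqrt K\eta$, and let $s$ count the eigenvalues $\lambda_i\le-\sqrt K\eta$. Set $t_i=\lambda_i^{-1/2}$ for the former, $t_i=|\lambda_i|^{1/2}$ for the latter, and $t_i=1$ otherwise.
3. Put $T=U\operatorname{diag}(t_1,\dots,t_K)$ and $\mathcal C(Z,\eta)=\{M:T^\top MT\in\mathcal C_{r,s}\}$.

**Theorem 3.** *Let (6) have a primal-dual solution with $\|M^*-Y^*-Z\|_F<\eta$. Replace the constraint $M\succeq0$ by $M\in\mathcal C(Z,\eta)$. Then $M^*$ remains optimal, and every optimal solution of the new problem is an optimal solution of (6).*

*If moreover $\eta\le\lambda_{\min}(M^*+Y^*)/(1+\sqrt K)$, then all blocks have size 2.*

*Proof.* Let $Z_+$ and $Z_-$ be the projections of $Z$ and $-Z$ onto the PSD cone. The projections of $\pm(M^*-Y^*)$ are $M^*$ and $Y^*$. Projection is nonexpansive, so
$$\|M^*-Z_+\|_F<\eta,\qquad \|Y^*-Z_-\|_F<\eta .$$

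The leading $r\times r$ block of $T^\top M^*T$ is therefore $I+\Delta$ with $\|\Delta\|_F<1/\sqrt K$. Each row of $\Delta$ has $\ell_1$-norm below 1, so this block is strictly DD. The same holds for the trailing $s\times s$ block of $T^{-1}Y^*T^{-\top}$. By Theorem 1, $\mathcal C(Z,\eta)$ is aligned with $(M^*,Y^*)$.

Hence $M^*$ is feasible for the new problem, and every feasible $M$ satisfies
$$Q(M)\ \ge\ Q(M^*)+\langle Y^*,M\rangle\ \ge\ Q(M^*). \tag{7}$$
If $M$ is optimal, then $\langle Y^*,M\rangle=0$, and Theorem 1(c) gives $M\succeq0$.

Finally, the eigenvalues of $M^*-Y^*$ have magnitude at least $\lambda_{\min}(M^*+Y^*)$. Under the last hypothesis, Weyl's inequality gives $|\lambda_i|\ge\sqrt K\eta$ for all $i$, so $r+s=K$. ∎

**Remark.** The cone depends on neither $Q$ nor $\mathcal P$. One eigen-decomposition thus serves every problem whose solution satisfies the error bound. In particular, any method converging to a strictly complementary solution of an SDP can be stopped after finitely many steps and finished by a single SOCP. If $Y^*$ has bounded rank, as in GDPA, this SOCP has $O(K^2)$ cones.

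### 4.3 Replacing the PSD Cone with Linear Constraints

Let $r+s=K$ with $r,s\ge1$, and work in the basis (5). For $0<\epsilon<1/2$, Ben-Tal and Nemirovski [24] give a polyhedral cone that contains the $2\times2$ PSD cone and whose members satisfy $W+\epsilon\operatorname{tr}(W)I\succeq0$. It uses $O(\log(1/\epsilon))$ variables and constraints.

Use this cone for each block in (2), and require the diagonal entries of the blocks to be nonnegative. Then
$$\operatorname{tr}(F_b^\top W_aF_b)\le2\operatorname{tr}W_a,\qquad\sum_a\operatorname{tr}W_a\le\operatorname{tr}M .$$
Likewise, $\operatorname{tr}(H_a^\top V_bH_a)\le2\operatorname{tr}V_b$ and $\sum_b\operatorname{tr}V_b\le\operatorname{tr}Y^*$. So (3) yields
$$\langle M,Y^*\rangle\ge-4\epsilon\operatorname{tr}(M)\operatorname{tr}(Y^*).$$

Add a bound $\operatorname{tr}M\le C$ that $M^*$ satisfies. By the first inequality in (7), one fixed system of $O(K^4\log(1/\epsilon))$ linear constraints then gives the optimal value to within $4\epsilon C\operatorname{tr}Y^*$.

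## 5 Replacing the PSD Cone Globally

We next remove the need for an estimate by gluing the local cones.

### 5.1 Gluing Aligned Cones

**Theorem 4.** *Let $\mathcal X$ and $\mathcal Y$ be compact sets of nonzero PSD matrices. Suppose that every complementary pair in $\mathcal X\times\mathcal Y$ has defect at most $\nu$. Then some convex cone $\mathcal C$ with a $(\nu+2)$-lift satisfies $\mathcal X\subseteq\mathcal C\subseteq\mathcal Y^*$.*

*Proof.* For each $(M,Y)\in\mathcal X\times\mathcal Y$, there are relative neighborhoods $\mathcal U$ of $M$ and $\mathcal V$ of $Y$, and a convex cone with a $(\nu+2)$-lift lying between $\mathcal U$ and $\mathcal V^*$. If $\langle M,Y\rangle=0$, this is Theorem 2(a). If $\langle M,Y\rangle>0$, take the polyhedral cone generated by a small cube around $M$.

Fix $M$. Cover $\mathcal Y$ by finitely many of the sets $\mathcal V$, and intersect the corresponding cones. The result $\mathcal C_M$ lies in $\mathcal Y^*$ and contains a neighborhood of $M$ in $\mathcal X$. Cover $\mathcal X$ by finitely many such neighborhoods, and let $\mathcal C$ be the sum of the corresponding cones $\mathcal C_M$. ∎

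### 5.2 Generic Problems

An SDP-representable set in $\mathbb R^m$ has the form
$$\mathcal F=\Big\{x:\ \exists z\in\mathbb R^p,\ \ A_0+\sum_{i=1}^mx_iA_i+\sum_{j=1}^pz_jB_j\succeq0\Big\}. \tag{8}$$

**Theorem 5.** *For all $K,m\ge1$ and $p\ge0$, and for generic data $(A_i,B_j)$, the set (8) has a $k_m$-lift, where*
$$k_m=\Big\lfloor\tfrac12\big(3+\sqrt{8m-7}\,\big)\Big\rfloor<\sqrt{2m}+\tfrac32 .$$

*Proof.* We bound the defect by counting dimensions, in the spirit of [6]. Let $n=\binom{K+1}2$, and let $d$ be the dimension of the space of data.

The map $(M,Y)\mapsto M-Y$ is a bijection from complementary pairs of defect $\nu$ onto symmetric matrices of nullity $\nu$. The latter have codimension $\binom{\nu+1}2$. Hence the pairs of defect $\nu$ with $\operatorname{tr}Y=1$ form a set of dimension at most $n-\binom{\nu+1}2-1$.

Call such a pair, together with a unit vector $(c,z)\in\mathbb R^{m+1}\times\mathbb R^p$, a *witness* for the data if
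$$\sum_{i=0}^mc_iA_i+\sum_jz_jB_j=M,\qquad\langle B_j,Y\rangle=0\quad\forall j. \tag{9}$$

If $c\ne0$, then (9) imposes $n+p$ independent affine conditions on the data. The data having such a witness therefore form a set of dimension at most
$$d-(n+p)+(m+p)+n-\tbinom{\nu+1}2-1\ =\ d+m-1-\tbinom{\nu+1}2 .$$
If $c=0$, then (9) imposes at least $n+p-1$ independent conditions, and $z$ ranges over a sphere of dimension $p-1$. The same count gives dimension at most $d-1$.

Thus, for generic data, every witness has $c\ne0$ and $\binom{\nu+1}2\le m-1$. The last inequality means $\nu+2\le k_m$.

Fix such data, and let $\mathcal W$ be the span of the $B_j$. Let $\mathcal Y$ be the set of trace-one PSD matrices orthogonal to $\mathcal W$. If $\mathcal Y$ is empty, then $\mathcal W$ contains a positive definite matrix, and $\mathcal F=\mathbb R^m$.

Otherwise $\mathcal W$ contains no nonzero PSD matrix, since that would give a witness with $c=0$. The sum of $\mathcal W$ and the PSD cone is then closed, and so it equals $\mathcal Y^*$.

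Let $\mathcal X$ be the set of trace-one PSD matrices in the span of all the data. Each complementary pair in $\mathcal X\times\mathcal Y$ gives a witness after rescaling $M$. So Theorem 4 provides a cone $\mathcal C$ with a $k_m$-lift and $\mathcal X\subseteq\mathcal C\subseteq\mathcal Y^*$.

Replace "$\succeq0$" by "$\in\mathcal C$" in (8). No point of $\mathcal F$ is lost, since $\mathcal X\subseteq\mathcal C$. No point is gained, since any matrix in $\mathcal C$ becomes PSD after adding an element of $\mathcal W$. ∎

### 5.3 Multiplicity of the First Eigenvalue

Without auxiliary variables, we can count the blocks and nearly determine the optimal size for each generic instance.

**Theorem 6.** *Let $A(x)=A_0+\sum_{i=1}^mx_iA_i$, let $\mathcal P$ be a polyhedron, and let $\mathcal F=\{x\in\mathcal P:A(x)\succeq0\}$ be nonempty. Let $\mu$ be the largest nullity of $A(x)$ on $\mathcal F$, and assume $\mu<K$.*

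*(a) If $\mathcal F$ is bounded, it has a $(\mu+1)$-lift with at most $K^2(1+2\sqrt KD/\gamma)^m$ blocks besides the inequalities of $\mathcal P$. Here $D$ is the Frobenius diameter of $A(\mathcal F)$, and $\gamma>0$ is the minimum over $\mathcal F$ of the $(\mu+1)$-th smallest eigenvalue of $A(x)$.*

*(b) If $\mathcal P=\mathbb R^m$ and the data are generic, every lift of $\mathcal F$ has a block of size at least $\mu$.*

*Proof.* (a) Choose a maximal subset of $A(\mathcal F)$ with pairwise distances at least $\gamma/\sqrt K$. Comparing volumes in an affine space of dimension at most $m$ shows that it has at most $(1+2\sqrt KD/\gamma)^m$ points.

At each chosen point, use its eigenvectors as a basis, scaled so that the $K-\mu$ largest eigenvalues become 1. As in Theorem 3, every matrix at distance less than $\gamma/\sqrt K$ then has a DD leading block of size $K-\mu$. By Lemma 1, each such PSD matrix lies in a cone of the form
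$$\Big\{\sum_aU_aW_aU_a^\top:W_a\succeq0\Big\},$$
with at most $K^2$ fixed matrices $U_a$ of size $K\times(\mu+1)$. The sum of these cones contains $A(\mathcal F)$ and consists of PSD matrices. It can therefore replace the PSD cone in the definition of $\mathcal F$.

(b) Take $x_0\in\mathcal F$ where the nullity is $\mu\ge1$, and let the columns of $U$ be a basis of $\ker A(x_0)$. By parametric transversality in $A_0$, a generic map $A$ is transversal to every manifold of symmetric matrices of fixed rank. At $x_0$, this means that the linear map
$$h\mapsto U^\top\Big(\sum_ih_iA_i\Big)U \tag{10}$$
is onto the symmetric $\mu\times\mu$ matrices.

If the image of $h$ is positive definite, a Schur complement shows that $A(x_0+th)\succ0$ for small $t>0$. So the set $\{U^\top A(x)U:x\in\mathcal F\}$ consists of PSD matrices and contains a positive multiple of each positive definite matrix. Its dual is the $\mu\times\mu$ PSD cone.

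If $\mathcal F$ has a $k$-lift, then by Lemma 2 so does this cone. For $\mu\ge2$, Theorem 2(b) with two rank-one matrices gives $k\ge\mu$. The cases $\mu\le1$ are immediate. ∎

This also shows that Theorem 5 is tight up to an additive 2. Let $\mu$ be the largest integer with $\binom{\mu+1}2\le m$, so that $\mu\ge k_m-2$. For any $K>\mu$, take $A(x)=\operatorname{diag}(H(x),I)$, where $H$ is linear and onto the symmetric $\mu\times\mu$ matrices. By the implicit function theorem, all nearby data have a feasible point of nullity $\mu$ at which (10) is onto. All these data need blocks of size at least $\mu$.

**Remark.** Part (a) needs no genericity. For example, the second Laplacian eigenvalue $\lambda_2$ of a 3-connected planar graph with positive weights has multiplicity at most 3 [25, Ch. 13]. Restrict the Laplacian to the complement of the constant vector, and keep the weights in a compact positive interval. Then the constraint $0\le\lambda\le\lambda_2$ on $\lambda$ and the weights has a 4-lift, however large the graph is.

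## 6 Non-Generic Matrix Inequalities

Theorem 5 suggests that the number of variables of an LMI might always bound its block size. For $m=92$ the generic bound is 15, but special data behave differently.

**Theorem 7.** *For every $k$, there is an LMI in at most 92 variables, with no auxiliary variables, whose solution set has no $k$-lift.*

We build a matrix whose entries have low degree, but which certifies on every small sphere an inequality that needs squares of high degree.

### 6.1 Construction

*Step 1: a quartic.* There is a positive definite quartic form $f$ on $\mathbb R^4$ such that $|\xi|^{2k}f(\xi)$ is not a sum of squares. This is due to Reznick [26], and we recall the argument.

Otherwise, by closedness, the product would be a sum of squares for every nonnegative quartic. By Hilbert's theorem, some nonnegative quartic $f_0$ on $\mathbb R^4$ is not a sum of squares. Apply the assumption to $f_0(\xi_1,\xi_2/t,\xi_3/t,\xi_4/t)$, undo the substitution, and let $t\to0$. Then $\xi_1^{2k}f_0$ is a sum of squares. Each squared form must be divisible by $\xi_1^k$, a contradiction.

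*Step 2: a biform.* Choose a real symmetric form $H_0(\xi,\xi')$ of bidegree $(2,2)$ with $H_0(\xi,\xi)=f(\xi)$. Set
$$H(\xi,\xi')=H_0(\xi,\xi')+\Lambda\big[(\xi^\top\xi')^2-(\xi^\top\xi)(\xi'^\top\xi')\big].$$
Then $H(\xi,\xi)=f(\xi)$ as well.

At $(\zeta,\bar\zeta)$ with $\zeta\in\mathbb C^4\setminus\{0\}$, the bracket equals $|\zeta|^4-|\zeta^\top\zeta|^2\ge0$. It vanishes only when $\zeta$ is a complex multiple of a real vector, and there $H_0(\zeta,\bar\zeta)>0$. By compactness, $H(\zeta,\bar\zeta)>0$ for all $\zeta\ne0$ once $\Lambda$ is large.

Quillen's theorem [27] states that a Hermitian bihomogeneous form that is positive away from the origin has a PSD coefficient matrix after multiplication by a sufficiently high power of $|\zeta|^2$. So for some $N\ge3$ there are real forms $\gamma_i$ of degree $N$ with
$$(\xi^\top\xi')^{N-2}H(\xi,\xi')=\sum_i\gamma_i(\xi)\gamma_i(\xi'). \tag{11}$$

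*Step 3: spheres.* Identify $\ell=(\alpha,\beta,\kappa)\in\mathbb R\times\mathbb R^4\times\mathbb R$ with the function $\ell(u)=\alpha|u|^2+\beta^\top u+\kappa$ on $\mathbb R^4$. Define
$$[\ell,\ell']=\beta^\top\beta'-2\alpha\kappa'-2\alpha'\kappa .$$
Direct expansion gives, for every $u$,
$$[\ell,\ell']=\nabla\ell(u)^\top\nabla\ell'(u)-2\alpha'\ell(u)-2\alpha\ell'(u). \tag{12}$$
The left side does not depend on $u$. This is what keeps the number of variables bounded.

Let $\mathbf m_N(\ell)$ be the vector of monomials of degree $N$ in the six coefficients of $\ell$. Define a matrix $P(u)$ and a symmetric matrix $B(u)$ by
$$P(u)\,\mathbf m_N(\ell)=\ell(u)\,\mathbf m_{N-1}(\ell),$$
$$\mathbf m_N(\ell)^\top B(u)\,\mathbf m_N(\ell')=[\ell,\ell']^{N-2}H\big(\nabla\ell(u),\nabla\ell'(u)\big).$$

By (12), the last expression equals (11) evaluated at the two gradients, plus a symmetric multiple of $\alpha'\ell(u)+\alpha\ell'(u)$. Hence
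$$B(u)=G(u)+P(u)^\top R(u)+R(u)^\top P(u),$$
where $G(u)\succeq0$ and $R(u)$ is polynomial in $u$.

Let $c\ge\|R(u)\|^2$ for all $|u|<1$. For $|u|<1$ and $\epsilon>0$, define
$$A(u,\epsilon)=P(u)^\top P(u)+\epsilon B(u)+c\,\epsilon^2I .$$
Then $A(u,\epsilon)\succeq(P+\epsilon R)^\top(P+\epsilon R)+\epsilon G\succeq0$.

The entries of $P(u)$ lie in a 6-dimensional space of functions, so those of $P^\top P$ lie in a space of dimension at most 21. The entries of $B(u)$ have degree at most 4 in $u$, so they lie in a space of dimension 70. The matrices $A(u,\epsilon)$ therefore span a space of dimension at most $21+70+1=92$.

Let $\mathcal F$ be the set of PSD matrices in this span. In any basis of the span, $\mathcal F$ is the solution set of an LMI in at most 92 variables.

### 6.2 Lower Bound Analysis

We first show that a $k$-dimensional space of analytic functions, restricted to small spheres around a suitable point, produces only polynomials of degree below $k$.

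**Lemma 3.** *Let $\phi_1,\dots,\phi_J$ be analytic maps from an open ball in $\mathbb R^4$ to $\mathbb R^k$. The ball contains a point $u_0$ with the following property. Let $\psi(\delta)\in\mathbb R^k$ be semialgebraic in $\delta>0$, and suppose that*
$$h_\delta(\xi)=\psi(\delta)^\top\phi_j(u_0+\delta\xi)$$
*stays bounded on the unit sphere as $\delta\to0$. Then $h_\delta$ converges on the sphere to a polynomial of degree less than $k$.*

*Proof.* Shrink the ball so that all $\phi_j$ extend holomorphically to a complex ball. Let $\Omega$ be a countable dense subset of $\{\omega\in\mathbb C^4\setminus\{0\}:\omega^\top\omega=0\}$.

For each $j$ and each $\omega\in\Omega$, the $k+1$ vectors $\phi_j,\partial_\omega\phi_j,\dots,\partial_\omega^k\phi_j$ are linearly dependent over the field of quotients of holomorphic functions. So there is a relation
$$\sum_{i=0}^dc_i(u)\,\partial_\omega^i\phi_j(u)=0,\qquad d\le k, \tag{13}$$
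with holomorphic $c_i$ and $c_d\not\equiv0$. Choose a real $u_0$ at which none of these countably many leading coefficients vanishes.

Multiplying the Puiseux series of $\psi$ by the Taylor series of $\phi_j$ gives
$$h_\delta(\xi)=\sum_{\rho\le0}\delta^\rho q_\rho(\xi)+o(1),$$
uniformly on compact subsets of $\mathbb C^4$. The sum is finite, and the $q_\rho$ are real polynomials.

By boundedness, each $q_\rho$ with $\rho<0$ vanishes on the real unit sphere, so it is divisible by $\xi^\top\xi-1$. Hence $h_\delta\to q_0$ locally uniformly on the complex quadric $\xi^\top\xi=1$.

Let $q$ be a polynomial of least degree that agrees with $q_0$ on the quadric, and assume $q\ne0$. Its top-degree form is not divisible by the irreducible polynomial $\xi^\top\xi$. That form is therefore nonzero at some $\omega\in\Omega$.

Choose a real unit vector $e$ orthogonal to $\operatorname{Re}\omega$ and $\operatorname{Im}\omega$. The complex line $\xi=e+\tau\omega$ lies in the quadric. Along it, (13) gives
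$$\sum_{i=0}^d\delta^{d-i}\,c_i(u_0+\delta\xi)\,\partial_\tau^ih_\delta=0 .$$
Locally uniform convergence of holomorphic functions implies convergence of their derivatives. Letting $\delta\to0$, we get $\partial_\tau^d\,q(e+\tau\omega)=0$. Since $q(e+\tau\omega)$ has degree $\deg q$ in $\tau$, we conclude that $\deg q<d\le k$. ∎

*Proof of Theorem 7.* Suppose that $\mathcal F$ has a $k$-lift. We have $A(u,\epsilon)\in\mathcal F$ and $\mathbf m_N(\ell)\mathbf m_N(\ell)^\top\in\mathcal F^*$. Apply Lemma 2 to these families. Whenever $\ell(u)=0$, it gives
$$\epsilon\,[\ell,\ell]^{N-2}f(\nabla\ell(u))+c\,\epsilon^2|\mathbf m_N(\ell)|^2=\sum_j\big(\Phi_j(u,\epsilon)^\top\psi_j(\ell)\big)^2, \tag{14}$$
where $\Phi_j$ and $\psi_j$ are semialgebraic maps into $\mathbb R^k$.

Let $\phi_j(u)$ be the coefficient of $\epsilon^{1/2}$ in the Puiseux expansion of $\Phi_j(u,\cdot)$. Each component of $\Phi_j$ satisfies a nonzero polynomial equation in $u$, $\epsilon$ and its own value. For $u$ outside a proper algebraic set, the Newton–Puiseux theorem therefore confines all exponents to one set $\frac1b\mathbb Z\cap[-b,\infty)$, with $b$ independent of $u$. There $\phi_j$ is obtained by finitely many successive limits, so it is semialgebraic. Hence all $\phi_j$ are analytic on some open ball.

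By (14), each term $\Phi_j^\top\psi_j$ is $O(\epsilon^{1/2})$ when $\ell(u)=0$. Dividing (14) by $\epsilon$ and letting $\epsilon\to0$ yields
$$[\ell,\ell]^{N-2}f(\nabla\ell(u))=\sum_j\big(\phi_j(u)^\top\psi_j(\ell)\big)^2\qquad\text{whenever }\ell(u)=0 .$$

Take $u_0$ from Lemma 3, and let $\ell_\delta(u)=|u-u_0|^2-\delta^2$. At $u=u_0+\delta\xi$ with $|\xi|=1$, we have $\nabla\ell_\delta(u)=2\delta\xi$ and $[\ell_\delta,\ell_\delta]=4\delta^2$. Thus
$$f(\xi)=\sum_j\Big((2\delta)^{-N}\psi_j(\ell_\delta)^\top\phi_j(u_0+\delta\xi)\Big)^2 .$$
Every term is bounded on the sphere. By Lemma 3, $f=\sum_jq_j^2$ on the sphere, with $\deg q_j<k$.

Since $f$ is even, averaging over $\pm\xi$ lets us replace each $q_j^2$ by the sum of the squares of its even and odd parts. On the sphere, each part agrees with a form $\hat q_i$ of some degree $d_i<k$. By homogeneity,
$$|\xi|^{2k}f(\xi)=\sum_i|\xi|^{2(k+2-d_i)}\,\hat q_i(\xi)^2$$
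on all of $\mathbb R^4$. The right side is a sum of squares, which contradicts Step 1. ∎

## 7 Conclusion

Exact replacement of the PSD cone does not need a balanced graph. Once the discs are shared between the primal and the dual matrix, the block size needed near a solution is exactly two more than its defect. Generic SDPs are therefore locally SOCPs. Generic SDP-representable sets in $\mathbb R^m$ need only blocks of size about $\sqrt{2m}$, while special LMIs obey no bound in terms of $m$.

These are statements about exact formulations, and we claim no gain in running time. Unlike GDPA, the local cone uses a dense change of basis, and the glued cones may have very many blocks. We leave open whether the count $K^4$ can be reduced, which of $\mu$ and $\mu+1$ occurs for a given generic LMI, and how far the number 92 can be lowered.

## Appendix: Proof of Lemma 2

Write the affine subspace of the lift as $p_0+\mathcal L_0$, with $\mathcal L_0$ linear. Add a $1\times1$ block $\tau\ge0$ and require $(x,W)\in\tau p_0+\mathcal L_0$. The resulting cone contains $\mathcal F$. It consists of positive multiples of points of $\mathcal F$ and of recession directions of $\mathcal F$, so its dual is $\mathcal F^*$. We may thus assume that $\mathcal L$ is linear.

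Choose a feasible $W$ of largest total rank. Sums of feasible points are feasible, so the range of each of its blocks contains the range of that block at every feasible point. After restricting the blocks to these ranges, the lift is strictly feasible.

By conic duality, $y\in\mathcal F^*$ if and only if there are $V_j\succeq0$ with
$$\langle x,y\rangle=\sum_j\langle W_j,V_j\rangle\qquad\forall(x,W)\in\mathcal L .$$
This is a $k$-lift of $\mathcal F^*$.

Finally, select $W_j(u)$ for $x(u)$ and $V_j(w)$ for $y(w)$ semialgebraically. Then
$$\langle W_j,V_j\rangle=\big\|W_j(u)^{1/2}V_j(w)^{1/2}\big\|_F^2 .$$
Each entry of the product is a row of $W_j(u)^{1/2}$ times a column of $V_j(w)^{1/2}$, and both have length at most $k$. ∎
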